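# A short proof of the population size bound for estimation of distribution algorithms on the Needle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro's theorem says that a maximum-likelihood estimation of distribution algorithm will probably never solve the Needle problem unless its population is exponentially large. A short proof is given, which counts the distinct vectors sampled in an infinite run. If $M$ vectors of length $L$ are sampled and $N$ are selected in each generation, the expected count is at most $MN(2+\ln L)$. The probability of success is this count divided by the size of the search space. The proof uses only hypotheses that the original proof uses, and it improves the original bound by a factor of order $L/\log L$. The printed wording of the theorem goes beyond its original proof in three respects, and counterexamples show that it is false in each of them.

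## 1 Introduction

An estimation of distribution algorithm (EDA) repeatedly samples vectors from a probability model, selects some of them, and fits a new model to those selected. Each finite sample loses a little diversity, and the search can come to a halt before the optimum has been seen. The theory of these algorithms is surveyed in [1].

Shapiro studied this effect for independent-variable models [2], and then for a general class called SML-EDA [3]. The main theorem of [3] concerns the search for one vector among $q^L$ on an otherwise flat landscape. It says that the search fails with probability tending to 1 when the population size $N$ satisfies $N^2Lq^{-L}\to0$. The proof starts from the decay of the empirical variance. It then chooses a cut-off time, uses Markov's inequality to turn small variance into fixation, and estimates the chance of success separately before and after the cut-off.

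Later work on diversity loss has mostly treated independent-variable EDAs [4–6], and I know of no later proof of the general theorem. The closest result is that of Doerr and Zheng [5], who show that a neutral bit in UMDA fixates in expected time $O(N)$. Summing this over the bits offers another route in the binary case. That route rests on a third-order expansion of a square-root potential and on a drift theorem.

The proof given here needs neither fixation nor a hitting time. A sample can be new only if it differs from one designated vector of the previous generation. The probability of this decays geometrically, so it can be summed over the whole run. Two ingredients are classical: Wright's recursion for heterozygosity [7], which also underlies [3], and the averaging over needles used in black-box complexity [8]. The contribution is the count which joins them.

The whole proof is in Sections 3 and 4. Section 5 is independent of it, and shows why the statement in [3] cannot be taken literally.

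## 2 Estimation of Distribution Algorithms

The search space is $\mathcal A^L$, where $|\mathcal A|=q\ge2$. The model in generation 0 is uniform. Each generation $t=0,1,2,\ldots$ consists of three steps.

1. Sample $M$ vectors independently from the current model.
2. Select $N$ of them.
3. Fit the next model to the selected vectors.

In asymptotic statements, $L\to\infty$ with $q$ and $M/N$ fixed. Angled brackets denote expectation.

### 2.1 The class of EDAs considered

In an SML-EDA, step 3 chooses a directed acyclic graph by an arbitrary rule. With $\pi(i)$ denoting the parents of variable $i$, the model is

$$P(\mathbf x)=\prod_{i=1}^L P(x_i\mid \mathbf x_{\pi(i)}),$$

and maximum likelihood sets each factor to the empirical conditional frequency. The proof in [3, Section 3] uses the following two properties. Nothing else about the algorithm is needed here.

**Assumption 1.** On a flat landscape, given the past, the selected vectors are $N$ independent samples from the current model.

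**Assumption 2.** The marginal of each single variable in the new model equals its empirical distribution among the selected vectors.

Assumption 1 holds for truncation selection with random tie-breaking. Assumption 2 is treated in [3] as a consequence of maximum likelihood. For decomposable models this is a standard fact [9], whose proof is included for completeness.

**Lemma 1.** *Assumption 2 holds for the maximum-likelihood model if any two parents of a common child are joined by an edge.*

*Proof.* Order the variables so that parents precede children. We show by induction that $(x_i,\mathbf x_{\pi(i)})$ has its empirical distribution. This is immediate if $i$ has no parents. Otherwise let $j$ be its last parent. The other parents of $i$ are parents of $j$, so $\mathbf x_{\pi(i)}$ has its empirical distribution. Now multiply by the empirical conditional frequency of $x_i$. □

This covers UMDA, MIMIC, tree models, FDA with the running intersection property, and BOA on decomposable networks. The graph may change in every generation. For unrestricted networks Assumption 2 can fail, and then the theorem itself can fail (Proposition 3).

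## 3 Diversity loss on a flat fitness landscape

Diversity will be measured by the chance that a sample differs from one vector already seen.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the landscape be flat. Let $\mathbf x$ be any given one of the $M$ samples of generation $t\ge1$, and let $\mathbf y^1,\ldots,\mathbf y^N$ be the selected vectors of generation $t-1$. Then*

$$\operatorname{prob}(\mathbf x\ne\mathbf y^1)\le L\,(1-1/N)^t. \tag{1}$$

*Proof.* Fix a component $i$. Let $d_t$ be the unconditional probability that two independent samples from the model of generation $t$ differ in that component. By Assumption 2, given the past, $x_i$ is distributed as $y_i^\alpha$ for a uniformly random index $\alpha$. So by Assumption 1, for every $\beta$,

$$\operatorname{prob}(x_i\ne y_i^\beta)=\frac1N\sum_{\alpha\ne\beta}\operatorname{prob}(y_i^\alpha\ne y_i^\beta)=\Bigl(1-\frac1N\Bigr)d_{t-1}. \tag{2}$$

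Averaging over $\beta$ turns $y_i^\beta$ into a second independent sample of component $i$, so the common value in (2) is $d_t$. Hence $d_t\le(1-1/N)^t$. Take $\beta=1$ and sum over the $L$ components. □

## 4 A bound for the minimum population size in the Needle problem

In the Needle problem one vector has high fitness, and all others have the same low fitness. Let $T$ be the first generation in which the needle is sampled, with $T=\infty$ if this never happens.

The needle is unknown to the algorithm: it is uniformly distributed and independent of the algorithm's random choices. The comparison with random search in [3, Lemma 2] relies on the same convention. If the algorithm is invariant under renaming the values of each variable, all needles are equally hard, and the following bound holds for every fixed needle.

**Theorem 2.** *Under Assumptions 1 and 2, for all $M$, $N$, $L$ and $q$,*

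$$\operatorname{prob}(T=\infty)\ge1-\frac{MN(2+\ln L)}{q^L}. \tag{3}$$

*In particular, this probability tends to 1 if $N^2Lq^{-L}\to0$, and even if only $N^2(\log L)\,q^{-L}\to0$.*

*Proof.* Run the algorithm with the same random choices on the flat landscape obtained by removing the needle, and let $V$ be the set of all vectors it ever samples. The two runs agree until the needle is sampled, so $T<\infty$ exactly when the needle lies in $V$. Since $V$ is independent of the needle,

$$\operatorname{prob}(T<\infty)=\langle|V|\rangle/q^L.$$

Each of the first $s=\lceil N\ln L\rceil$ generations adds at most $M$ vectors to $V$. A later sample adds nothing if it equals the first selected vector of the previous generation. So by Theorem 1,

$$\langle|V|\rangle\le Ms+M\sum_{t\ge s}L(1-1/N)^t\le Ms+MNLe^{-s/N}\le MN(2+\ln L).\qquad\square$$

For comparison, the proof in [3] ends with its inequality (20), which up to higher-order terms reads

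$$\operatorname{prob}(T=\infty)\ge1-q^{-L/2}-N^2q^{-L}\Bigl[\frac L2\ln q+\ln(LN)\Bigr]. \tag{4}$$

For any fixed $M/N$ and all large $L$, inequality (3) implies (4).

The statement of the theorem in [3] abbreviates (4) to $1-O(q^{-L/2})$. Inequality (3) gives this rate whenever $N^2\log L=O(q^{L/2})$, which includes every case in which (4) gives it. The rate does not hold on the whole range $N^2Lq^{-L}\to0$, as Proposition 1 shows.

## 5 The limits of universality

Read literally, the theorem in [3] claims the error $O(q^{-L/2})$ on its whole range, allows a structure rule which favors the needle, and allows every Bayesian network. This section refutes each of these readings.

In all three examples $\mathcal A=\{-1,1\}$, $M=N$, every sample is selected, and $N^2L2^{-L}\to0$. Write $m_i$ for the mean of $x_i$ under the current model. Call a model *central* if it is a product distribution with $|m_i|\le1/(2L)$ for all $i$. Since $(1-1/(2L))^L\ge1/2$, a central model gives every event at least half of its uniform probability.

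The first two examples use an estimate of Doerr and Zheng [5]. Under Assumption 2, the value of $m_i$ after $t$ generations is a sum of $Nt$ martingale differences, one for each sample, each of size at most $2/N$. By the maximal Azuma–Hoeffding inequality, the partial sums of $n$ differences of size at most $c$ leave $[-a,a]$ with probability at most $2e^{-a^2/(2nc^2)}$. Thus, with $G=\lfloor N/L^4\rfloor$,

$$\operatorname{prob}\bigl(\text{some }|m_i|\text{ exceeds }1/(2L)\text{ within }G\text{ generations}\bigr)\le2Le^{-L^2/32}. \tag{5}$$

**Proposition 1 (the error term).** *UMDA with $N=\lfloor2^{L/2}/L\rfloor$ finds the needle with probability $\Omega(L^{-6})$.*

*Proof.* UMDA always fits a product model. By (5), it misses the needle with probability at most $(1-2^{-L-1})^{NG}+2Le^{-L^2/32}$, and $NG\sim2^L/L^6$. □

From now on, let $k=\lfloor0.45L\rfloor$ and $N=(L+\frac12)2^k$, with $L$ large.

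**Proposition 2 (a favored needle).** *There is an SML-EDA satisfying Assumptions 1 and 2 which samples $(1,\ldots,1)$ with probability $1-o(1)$.*

*Proof.* The models of even generations are product models. After sampling from one, look in the first half of the sample for a vector with at least $0.6L$ ones, and let $B$ be the set of positions of its ones. For the next model, use a complete acyclic graph on $B$ and another on its complement. If there is no such vector, use the empty graph. Lemma 1 applies to all these graphs.

Suppose the product model is central. A uniform vector has at least $0.6L$ ones with probability at least $2^{-0.03L}$, so $B$ is found with probability $1-o(1)$. Each vector in the second half is all ones outside $B$ with probability at least $2^{-0.4L-1}$. By Chebyshev's inequality, with probability $1-o(1)$ such vectors make up a fraction at least $2^{-0.4L-3}$ of the sample.

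The next model then gives $(1,\ldots,1)$ probability at least $2^{-0.4L-3}/N$. So each attempt from a central model succeeds with probability $\Omega(2^{-0.4L})$. Since $G\,2^{-0.4L}\to\infty$, the result follows from (5). □

**Proposition 3 (unrestricted networks).** *There is an SML-EDA which finds the needle with probability $1-o(1)$, wherever the needle lies. All its parameters are empirical frequencies with nonzero denominators.*

*Proof.* The algorithm works in rounds of two generations. A round starts from a product model with means $m_i$.

1. Sample a population, with empirical means $\hat m_i$, and choose a uniformly random set $S$ of $k$ variables. These will have no parents.
2. If all $2^k$ configurations of $S$ occur, then for each $i\notin S$ compute the mean $\tilde m_i$ which $x_i$ would have in the fitted model with parent set $S$. Give $i$ these parents if $|\tilde m_i|<|\hat m_i|$. Add no other edges. The means $m_i'$ of the fitted model satisfy $|m_i'|\le|\hat m_i|$.
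3. Sample from this model and fit a product model, with means $m_i''$.

We claim that if $|m_j|\le L^{-3}$ for all $j$ at the start of a round, then for each $i$,

$$\langle (m_i'')^4\rangle\le m_i^4+O(N^{-3/2}). \tag{6}$$

Drop the index $i$ from the means. The average of $N$ independent signs of mean $m$ has second moment at most $m^2+1/N$ and fourth moment at most $m^4+6m^2/N+O(N^{-2})$. Applying this to both samples, with $\Delta=\hat m^4-(m')^4\ge0$, gives

$$\langle (m'')^4\rangle\le m^4+12m^2/N+O(N^{-2})-\langle\Delta\rangle.$$

This proves (6) when $|m|<N^{-1/4}$. By symmetry, it remains to show that $\langle\Delta\rangle\ge12m^2/N$ when $m\ge N^{-1/4}$.

With probability at least $1/2$ we have $i\notin S$; fix such an $S$. Let $n_u$ count the occurrences of configuration $u$ on $S$, and put $p(u)=\prod_{j\in S}(1+u_j\hat m_j)/2$. The probability that some $n_u$ is zero is at most $2^ke^{-(1-o(1))L}=o(1)$. By Chebyshev's inequality, with probability $1-o(1)$ we have $|\hat m_j|\le2L^{-3}$ for all $j\in S$. Condition on values of the sample on $S$ for which all $n_u\ge1$ and these bounds hold. Then $Np(u)=L+\frac12+O(1/L)$ for all $u$, and

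$$D:=\hat m-\tilde m=\frac1N\sum_{\mu=1}^N w_\mu x_i^\mu,\qquad w_\mu=1-\frac{Np(u_\mu)}{n_{u_\mu}},$$

where $u_\mu$ is the configuration of sample $\mathbf x^\mu$ on $S$.

The weights $w_\mu$ sum to zero. Each $n_u$ is a positive integer, while $Np(u)$ is close to the half-integer $L+\frac12$, so $1/(3L)\le|w_\mu|\le L$. The signs $x_i^\mu$ are still independent with mean $m$, because they were sampled from a product model. Hence $D$ has mean zero, and its standard deviation $\sigma$ satisfies

$$\frac1{4L\sqrt N}\le\sigma\le\frac L{\sqrt N}.$$

Its centered summands have size at most $2L/N$. By the Berry–Esseen theorem, the distribution function of $D/\sigma$ is therefore within $O(L^2/\sqrt N)$ of the standard normal one. So $\sigma\le D\le2\sigma$ with probability at least $1/8$.

Chebyshev's inequality also gives $\hat m\ge m/2>2\sigma$ with probability $1-o(1)$. When both events occur, $0<\tilde m\le\hat m-\sigma$, so $\Delta\ge(m/2)^3\sigma$. Thus $\langle\Delta\rangle=\Omega\bigl(m^3/(L\sqrt N)\bigr)$. This exceeds $12m^2/N$ because $m\sqrt N/L\ge N^{1/4}/L\to\infty$, and (6) follows.

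Finally, let $\Phi=\sum_i m_i^4$, which is initially zero, and stop when a round would begin with $\Phi>L^{-12}$. By (6) and Markov's inequality applied to the stopped process, the probability of stopping within $R=\lceil L2^L/N\rceil$ rounds is

$$O(L^{13}RN^{-3/2})=O(L^{14}2^LN^{-5/2})=o(1).$$

Until then, every round starts from a central model. So the needle is missed with probability at most $(1-2^{-L-1})^{NR}+o(1)\le e^{-L/2}+o(1)$. □

## 6 Conclusions

An EDA which reproduces the single-variable frequencies of its selected population visits, on average, only $O(MN\log L)$ distinct points of a flat landscape, however long it runs. The population size bound for the Needle problem follows from this count, and the count needs only one recursion, a union bound and a geometric series.

The property responsible is the preservation of marginals. Maximum likelihood guarantees it for decomposable models, while on general networks a suitable choice of structure can counteract the loss of diversity. The rule in Proposition 3 was designed to do so. Whether the scoring rules used in practice for BOA obey a bound like (3) is not settled here.
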